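# Axioms for Wiener separation: a complete list for four regular processes, and no effective list for acyclic FIR networks with white noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** Graphical methods reconstruct a network of dynamical systems by observing which signals a Wiener filter does not use. Materassi proved that these separation statements form a semi-graphoid. We ask which semi-graphoids actually occur when the spectrum is rational and positive definite at every frequency. For four scalar processes we give a complete list of axioms. Our main result is that no effective list exists for fully observed acyclic networks with finite impulse response (FIR) links and white noises. It is undecidable whether a given semi-graphoid is generated by such a network, although the same question is decidable for static networks. For general rational spectra, we show that the valid inference rules cannot be enumerated if the coherence of one designated pair of processes has degree at most a fixed $d\ge1$. With no bound on the degree, the same holds for rules that refer to sets of processes, as the semi-graphoid axioms do.

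## I. INTRODUCTION

Multiple time series are often modeled as the outputs of a network, whose interconnections have to be inferred from passive observations. For random variables, graphical models reduce this task to reasoning about conditional independence [2]. Materassi [1] carried the approach over to stochastic processes. The main theorem of [1] states that the separation defined by the non-causal Wiener filter is a semi-graphoid. As a consequence, the pattern of a faithful acyclic network can be recovered from second order statistics.

Other properties of this separation are known. Its spectral description and the intersection property appear in [3]. It is implied by $d$-separation even in networks with loops [4], and it characterizes $d$-separation in generic autoregressive models [5]. These results do not say which relations occur when cancellations are allowed, and hence which inferences from observed separations are legitimate.

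The static version of this question has been studied at length. The independence relations of four regular Gaussian variables are classified in [6] (see also [7]). For arbitrarily many variables no finite list of axioms is complete [8], and polynomial equations over the reals can be encoded by independence statements [10]. Still, the validity of any rule about scalar Gaussian variables is decidable by Tarski's theorem [9]. For discrete variables with unbounded alphabets it is undecidable [11], [12].

The goal of this paper is to determine how far the list of properties in [1] can be completed. All spectra are assumed positive definite at every frequency. For four scalar processes we complete the list, by a short transfer of [6]. The main result, Theorem 15, concerns fully observed acyclic networks with FIR links and white noises: their valid separation rules are not recursively enumerable. Thus dynamics of finite order turn a decidable theory into an undecidable one. We reach the same conclusion for general rational spectra when the degree of a single coherence is bounded (Theorem 17), and for rules about sets of processes (Theorem 18). We do not settle the case of rules about individual processes with unrestricted rational spectra.

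The idea of encoding arithmetic by Gaussian independence statements is taken from [10], although our construction is different. The use of Pell equations is due to Denef [13] and, with an unknown nonconstant parameter, to Pheidas and Zahidi [14]. Theorem 18 applies a theorem of Slofstra [15] in the spirit of [17]. The new ingredient is an encoding in which separation statements force one unknown to depend on the frequency and, in FIR networks, force all unknowns to be polynomials.

Sections II and III introduce the models and the rules. Section IV treats four processes. Section V develops the encoding, and Section VI derives the undecidability results. Section VII gives two examples.

**Notation:**

- $\mathcal L:=\mathbb R[z,z^{-1}]$: the real Laurent polynomials.
- $H^*(z):=H(1/z)^T$. On the unit circle this is the conjugate transpose.
- $u:=z+z^{-1}$. The elements of $\mathbb R(z)$ and $\mathcal L$ fixed by $*$ form $\mathbb R(u)$ and $\mathbb R[u]$. Degrees are taken in $u$.
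- $\Phi$: the power spectral density of $x$, with the convention that $Hx$ has density $H\Phi H^*$.
- $\Phi_{XY|Z}:=\Phi_{XY}-\Phi_{XZ}\Phi_{ZZ}^{-1}\Phi_{ZY}$.
- $\Phi_{ij}\Phi_{ji}/(\Phi_{ii}\Phi_{jj})$: the coherence of $x_i$ and $x_j$.

## II. A CLASS OF ACYCLIC DYNAMIC NETWORKS

We use the processes of [1], under the positivity condition used there to construct the Wiener filter.

**Definition 1 (Regular vector):** A vector $x=(x_1,\dots,x_n)^T$ of real, scalar, zero-mean, jointly wide-sense stationary processes is *regular* if $\Phi$ is real rational, has no poles on the unit circle, and is positive definite at every point of it.

**Definition 2 (FIR network):** An *FIR network* is a system $x=Hx+e$ such that

- $H$ has entries in $\mathcal L$, and the graph with an edge $i\to j$ whenever $H_{ji}\ne0$ is acyclic;
- the components of $e$ are mutually uncorrelated white noises with positive variances.

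Its *lag* is the largest absolute value of an exponent of $z$ in $H$. A network of lag zero is *static*.

These networks are Linear Dynamic DAGs in the sense of [1]. The numbering of the nodes need not be compatible with the graph.

**Lemma 3:** The output of an FIR network is regular, and both $\Phi$ and $\Phi^{-1}$ have entries in $\mathcal L$.

*Proof:* Since $H$ is nilpotent, $T:=(I-H)^{-1}=I+H+\dots+H^{n-1}$. If $D$ is the covariance of $e$, then $\Phi=TDT^*$ and $\Phi^{-1}=(I-H)^*D^{-1}(I-H)$. ∎

We will use the Fejér–Riesz theorem: every $f\in\mathbb R[u]$ that is nonnegative on the unit circle equals $gg^*$ for some $g\in\mathcal L$. Applied to numerator and denominator, it also factors any $f\in\mathbb R(u)$ that is finite and positive on the circle. The factor then has no zeros or poles there.

## III. WIENER FILTERING AND SEPARATION RULES

For a regular vector, the Wiener estimate of the components $x_X$ from the components $x_Z$ is $\Phi_{XZ}\Phi_{ZZ}^{-1}x_Z$.

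**Definition 4 (Wiener separation [1]):** For disjoint sets of nodes, $I(X,Z,Y)$ means that the Wiener estimates of $x_X$ from $x_Z$ and from $x_{Y\cup Z}$ coincide. We abbreviate $I(\{i\},K,\{j\})$ by $(ij|K)$ and write unions by juxtaposition.

The following criterion is standard.

**Lemma 5:** $I(X,Z,Y)$ holds if and only if $\Phi_{XY|Z}=0$.

*Proof:* The error of the estimate from $x_Z$ has cross-spectrum $0$ with $x_Z$ and $\Phi_{XY|Z}$ with $x_Y$. By the orthogonality principle, that estimate stays optimal when $x_Y$ is added exactly when the latter vanishes. ∎

**Definition 6 (Rules and schemes):** A *rule* on $n$ nodes is an implication with finitely many premises and one conclusion, all of the form $(ij|K)$ on $\{1,\dots,n\}$. A vector *violates* the rule if it satisfies the premises but not the conclusion. The rule is *valid* for a class of vectors if no member with $n$ components violates it. A *scheme* is the same kind of implication, in which the indices stand for arbitrary pairwise disjoint sets of processes.

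In particular, a rule on $n$ nodes is tested on FIR networks with exactly $n$ nodes. There are no hidden nodes.

## IV. COMPLETE AXIOMS FOR FOUR PROCESSES

We begin by enlarging the list of properties in [1].

**Theorem 7:** The semi-graphoid of a regular vector satisfies

- Composition: $I(X,Z,Y)$ and $I(X,Z,W)$ imply $I(X,Z,YW)$;
- Intersection: $I(X,ZW,Y)$ and $I(X,ZY,W)$ imply $I(X,Z,YW)$;
- Weak transitivity: $(ij|K)$ and $(ij|kK)$ imply $(ik|K)$ or $(jk|K)$;

and, for distinct $i,j,k,l$, the rules

$$
\begin{aligned}
(ij|k),\ (ik|l),\ (il|j)&\Rightarrow(ij|\emptyset),\\
(ij|k),\ (jk|l),\ (kl|i),\ (il|j)&\Rightarrow(ij|\emptyset),\\
(ij|\emptyset),\ (kl|\emptyset),\ (ik|jl),\ (jl|ik)&\Rightarrow(ik|\emptyset),\\
(ij|\emptyset),\ (kl|i),\ (kl|j),\ (ij|kl)&\Rightarrow(kl|\emptyset),\\
(ij|\emptyset),\ (jl|k),\ (kl|i),\ (ik|jl)&\Rightarrow(ik|\emptyset).
\end{aligned}\tag{1}
$$

*Proof:* Composition follows from Lemma 5. Under the premises of intersection, the unique Wiener filter from $x_{YZW}$ has zero coefficients on both $Y$ and $W$, which is the conclusion. Weak transitivity follows from
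$$\Phi_{ij|kK}=\Phi_{ij|K}-\Phi_{ik|K}\Phi_{kj|K}/\Phi_{kk|K},$$
because $\mathbb R(z)$ has no zero divisors.

For (1) we use five known entropy identities (see [18]). Put $\eta(K):=\log\det\Phi_{KK}(e^{\mathrm i\omega})$, with $\eta(\emptyset)=0$, and
$$[ij|K]:=\eta(iK)+\eta(jK)-\eta(ijK)-\eta(K)=-\log\Big(1-\frac{|\Phi_{ij|K}|^2}{\Phi_{ii|K}\Phi_{jj|K}}\Big).$$
This function of $\omega$ is nonnegative, and it vanishes identically exactly when $(ij|K)$ holds. Expanding in $\eta$ shows that its sums over the premises in (1) equal, respectively,
$$
\begin{aligned}
&[ij|l]+[ik|j]+[il|k],\\
&[ij|l]+[jk|i]+[kl|j]+[il|k],\\
&[ik|\emptyset]+[jl|\emptyset]+[ij|kl]+[kl|ij],\\
&[kl|\emptyset]+[ij|k]+[ij|l]+[kl|ij],\\
&[jl|\emptyset]+[ij|k]+[ik|l]+[kl|ij].
\end{aligned}
$$
The premises therefore force every term of the corresponding line to vanish. This proves the third and fourth rules. The other three follow by applying intersection to $(ij|k),(ik|j)$, to $(ij|k),(jk|i)$, and to $(ik|l),(kl|i)$. ∎

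**Theorem 8:** A semi-graphoid on four elements is the Wiener separation of a regular vector if and only if it has the properties of Theorem 7. In that case it is generated by a static network.

*Proof:* Necessity is Theorem 7. Lněnička and Matúš [6] proved that, on four elements, the statements $(ij|K)$ of a semi-graphoid with these properties are exactly the vanishing partial covariances of some real positive definite matrix $\Sigma$. A Cholesky factorization of $\Sigma$ gives a static network with $\Phi=\Sigma$. By composition and decomposition, the statements $(ij|K)$ determine the whole relation. ∎

## V. ARITHMETIC INDUCED BY WIENER PROJECTIONS

In this section we translate polynomial equations into rules.

### A. Networks with two sources

Our rules have two nodes $a,b$, called *sources*, and further nodes called *sinks*, one of which is named $o$. The conclusion is always $(ab|o)$. The premises always include
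$$(ab|\emptyset),\qquad (ij|ab)\quad\text{for all distinct sinks } i,j.\tag{2}$$

Let a regular vector satisfy (2). Passing each process through a scalar filter with no zeros or poles on the circle preserves the separations, the coherences and the products $\Phi_{ii}(\Phi^{-1})_{ii}$. By spectral factorization we may thus assume $\Phi_{aa}=\Phi_{bb}=1$ and $\Phi_{ii|ab}=1$ for every sink $i$. Then
$$x_i=\alpha_ix_a+\beta_ix_b+e_i,\tag{3}$$
where $\alpha_i,\beta_i\in\mathbb R(z)$ and the processes $x_a,x_b,e_i$ are mutually uncorrelated unit white noises. Conversely, any choice of $\alpha_i,\beta_i\in\mathcal L$ in (3) defines an FIR network satisfying (2).

We call $h_i:=(\alpha_i,\beta_i)$ the *row* of the sink $i$, and we set
$$M_i:=h_i^*h_i=\begin{pmatrix}A_i&C_i\\C_i^*&B_i\end{pmatrix},\qquad A_i=\alpha_i^*\alpha_i,\quad B_i=\beta_i^*\beta_i,\quad C_i=\alpha_i^*\beta_i .$$
Note that $A_iB_i=C_iC_i^*$. A set $U$ of sinks used as a subscript denotes the sum over $U$.

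**Lemma 9:** In the model (3):

1. $(ia|\emptyset)$ means $\alpha_i=0$, $(ib|\emptyset)$ means $\beta_i=0$, and $(ab|U)$ means $C_U=0$.
2. If $C_o\neq0$, $\kappa:=\beta_o^*/\alpha_o^*$ and $o\notin U$, then
$$(ao|U)\iff 1+B_U=\kappa C_U,\qquad (bo|U)\iff 1+A_U=\kappa^{-1}C_U^*.$$
3. $\Phi_{ii}(\Phi^{-1})_{ii}=1+A_i+B_i$ for every sink $i$.

*Proof:* By the matrix inversion lemma, the error in estimating $(x_a,x_b)^T$ from $x_U$ has spectrum $(I+M_U)^{-1}$. Put $h_a:=(1,0)$ and $h_b:=(0,1)$. For distinct nodes $i,j\notin U$ we obtain
$$\Phi_{ij|U}=h_i(I+M_U)^{-1}h_j^*.\tag{4}$$
The first two claims follow, since $(I+M_U)^{-1}$ is a nonzero scalar multiple of
$$\begin{pmatrix}1+B_U&-C_U\\-C_U^*&1+A_U\end{pmatrix}.$$
The error in estimating a sink $x_i$ from all other nodes is $e_i$, so $(\Phi^{-1})_{ii}=1$. Finally, $\Phi_{ii}=1+A_i+B_i$. ∎

In particular, the conclusion $(ab|o)$ fails exactly when $C_o\ne0$.

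### B. Imposing conditions on the rows

We say that a condition on the rows of some sinks other than $o$ *can be imposed* if we can write down additional sinks and premises with two properties.

- In every model (3) with $C_o\neq0$, the new premises imply the condition.
- Suppose that the old rows have entries in $\mathcal L$ and satisfy the condition, and that $h_o=(g,g)$ with $g\ne0$, so that $\kappa=1$. Then the new sinks can be given rows with entries in $\mathcal L$ that make the new premises true.

Adding sinks does not affect statements about the old nodes, so conditions can be imposed one after another.

**Lemma 10:** Every homogeneous linear equation with rational coefficients among the matrices $M_i$, $i\neq o$, can be imposed.

*Proof:* Consider first $M_U=M_V$ for two sets of sinks. Add sinks $r_0,r_1,r_2$ and the premises
$$(ab|Ur_0),\ (ab|Vr_0),\qquad(ao|Ur_1),\ (ao|Vr_1),\qquad(bo|Ur_2),\ (bo|Vr_2).$$
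Subtracting the equations of Lemma 9 in pairs gives first $C_U=C_V$, and then $B_U=B_V$ and $A_U=A_V$. Conversely, if $M_U=M_V$ and $\kappa=1$, the premises hold with
$$h_{r_0}=(1,-C_U),\qquad h_{r_1}=(2+B_U-C_U^*,\,1),\qquad h_{r_2}=(1,\,2+A_U-C_U).$$
For a general equation, clear denominators and move negative terms to the other side. Replace repeated occurrences of a sink $i$ by new sinks $i'$, imposing $M_{i'}=M_i$. In the converse direction take $h_{i'}=h_i$. ∎

**Lemma 11:** The conditions $M_w=\operatorname{diag}(0,1)$ and $M_v=\operatorname{diag}(1,0)$ can be imposed.

*Proof:* Add sinks $r,r'$ and the premises $(wa|\emptyset)$, $(ao|r)$, $(ao|r')$, $(ao|wrr')$. The first gives $\alpha_w=0$. The next two give $B_r-\kappa C_r=B_{r'}-\kappa C_{r'}=-1$. The last then gives $B_w=1$. Conversely, take $h_r=h_{r'}=(2,1)$. For $M_v$, exchange the two sources. ∎

**Lemma 12:** Let $p,q$ be nonzero functions such that $\operatorname{diag}(p,0)$ and $\operatorname{diag}(0,q)$ are given rational linear combinations of the matrices $M_j$, $j\ne o$. Then $(A_i,B_i)=(p,q)$ can be imposed. We say that $i$ is *tuned to* $(p,q)$.

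*Proof:* Add sinks $i',i''$ and impose
$$M_i+M_{i'}=\operatorname{diag}(2p,2q),\qquad M_i+M_{i''}=\operatorname{diag}(3p,3q/2).$$
Since $M_i,M_{i'},M_{i''}$ have zero determinant, we get $A_i/p+B_i/q=2$ and $A_i/p+2B_i/q=3$. Hence $A_i=p$ and $B_i=q$. Conversely, take $h_{i'}=(\alpha_i,-\beta_i)$ and $h_{i''}=(\sqrt2\,\alpha_i,-\beta_i/\sqrt2)$. ∎

### C. Polynomial systems

**Proposition 13:** Let $d\ge1$ be an integer, and consider a system
$$P_1=\dots=P_s=0,\qquad Q\ne0,\qquad\text{with } P_1,\dots,P_s,Q\in\mathbb Z[t,y_1,\dots,y_N].\tag{5}$$
From these data one can compute a rule with the following properties.

(a) If a regular vector violates the rule, then (5) has a solution in $\mathbb R(u)$ with $t$ nonconstant, and the coherence of $x_1,x_2$ has degree $d\deg t$. If $\Phi$ and $\Phi^{-1}$ have entries in $\mathcal L$, this solution lies in $\mathbb R[u]$.

(b) If (5) has a solution in $\mathbb R[u]$ with $t=u$, then the rule is violated by an FIR network of the form (3) in which the coherence of $x_1,x_2$ has degree $d$.

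*Proof:* *Rewriting the system.* Substitute $t=(f_1-5)/2$, write each $y_j$ as a difference of two new unknowns, and add the equations
$$f_2=1+(4-t^2)Q^2,\qquad f_3=f_1^d.\tag{6}$$
In every equation clear denominators, move negative terms to the other side, and add $1$ to both sides. Then introduce an unknown for each intermediate sum and product. We obtain equations of the forms
$$f_k=1,\qquad f_k+f_l=f_m,\qquad f_kf_l=f_m.\tag{7}$$
Every solution of (7) gives a solution of $P_1=\dots=P_s=0$ and (6).

Conversely, a solution as in (b) gives a solution of (7) in $\mathbb R[u]$ with $f_1=5+2u$, with $f_2\neq1$, and with every $f_k\ge1$ on the circle. Indeed, $u$ ranges over $[-2,2]$, we may write $y_j=(y_j+c)-c$ for a large constant $c$, and sums and products preserve the bound.

*The rule.* Start from (2) and two sinks as in Lemma 11. We list the other premises together with their consequences in a model (3) with $C_o\ne0$.

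1. For each unknown $f_k$ add sinks $v_k,w_k$ with the premises $(v_kb|\emptyset)$ and $(w_ka|\emptyset)$. Define $f_k:=1+B_{w_k}$ and $f_k':=1+A_{v_k}$. Both lie in $\mathbb R(u)$ and are at least $1$ on the circle. The matrices $\operatorname{diag}(f_k',0)$ and $\operatorname{diag}(0,f_k)$ are sums of matrices $M_j$, so Lemmas 10 and 12 apply to them.

2. For each $k$ add a sink $i$ tuned to $(f_k',1)$, a sink $j$ tuned to $(1,f_k)$, and the premise $(ab|ij)$. Then $C_i=-C_j$, so $A_iB_i=A_jB_j$. This says $f_k'=f_k$.

3. Impose the linear equations in (7) by Lemma 10. For each product in (7) add $i$ tuned to $(f_k',f_l)$, $j$ tuned to $(1,f_m)$, and $(ab|ij)$. As in item 2, this gives $f_kf_l=f_m$.

4. Add sinks $i,j,r$ tuned to $(1,1)$, $(1,4)$, $(1,f_1)$, and the premise $(ab|ijr)$. Put $\nu:=C_iC_j^*/2$. Then $\nu\nu^*=1$ and
$$f_1=(C_i+C_j)(C_i+C_j)^*=5+2(\nu+\nu^*).$$
Thus $t=\nu+\nu^*$.

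5. Add sinks $i,j$ and the premise $(ab|oi)$, and impose $M_i+M_j=\operatorname{diag}(f_2'-1,f_2-1)$. Then $C_i=-C_o\ne0$, so $B_i\neq0$. Since $B_i$ and $B_j$ are nonnegative on the circle, $f_2\ne1$.

Number the nodes so that $b$ and $w_3$ come first. Their coherence is $1-1/f_3$, which has degree $\deg f_3=d\deg t$.

*Proof of (a).* A violating vector can be normalized to (3), and it has $C_o\ne0$. By items 1–3 the $f_k$ solve (7). By item 5 and (6), $Q\ne0$ and $t$ is neither of the constants $\pm2$.

The function $\nu$ has real coefficients and modulus one on the circle, so $\nu(1)=\pm1$. Hence $t$ takes the value $\pm2$ at $z=1$, and it follows that $t$ is not constant.

By Lemma 9,
$$f_k=\Phi_{w_kw_k}(\Phi^{-1})_{w_kw_k},$$
and the normalization did not change this product. If the original $\Phi$ and $\Phi^{-1}$ have entries in $\mathcal L$, then $f_k\in\mathcal L\cap\mathbb R(u)=\mathbb R[u]$.

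*Proof of (b).* Take the solution of (7) described above. By the Fejér–Riesz theorem, choose $\varphi_k,\psi_k\in\mathcal L$ with $\varphi_k\varphi_k^*=f_k$ and $\psi_k\psi_k^*=f_k-1$. Put $g:=\psi_2/\sqrt2\neq0$ and $h_o:=(g,g)$. Give the two sinks of Lemma 11 the rows $(0,1)$ and $(1,0)$, and assign the other rows as follows.

| Item | Rows |
|---|---|
| 1 | $h_{v_k}=(\psi_k,0)$, $\ h_{w_k}=(0,\psi_k)$ |
| 2 | $h_i=(\varphi_k,1)$, $\ h_j=(1,-\varphi_k^*)$ |
| 3 | $h_i=(\varphi_k,\varphi_l)$, $\ h_j=(1,-\varphi_k^*\varphi_l)$ |
| 4 | $h_i=(1,z)$, $\ h_j=(1,2)$, $\ h_r=(1,-2-z)$ |
| 5 | $h_i=(g,-g)$, $\ h_j=(g,g)$ |

These rows satisfy the listed premises and all imposed conditions. For item 4, note that $(2+z)(2+z)^*=5+2u$. Lemmas 10–12 supply rows with entries in $\mathcal L$ for the auxiliary sinks. The resulting FIR network satisfies every premise and has $C_o=g^*g\ne0$. ∎

## VI. LIMITS OF AXIOMATIZATION

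### A. FIR networks

The integers enter through a known property of Pell equations [13], [14]. We include its proof.

**Lemma 14:** Let $t\in\mathbb R[u]$ be nonconstant, and let $\zeta\in\mathbb C$ satisfy $t(\zeta)=1$. If $X,Y\in\mathbb R[u]$ and $X^2-(t^2-1)Y^2=1$, then $Y(\zeta)$ is an integer.

*Proof:* The claim is clear for $Y=0$, and we use induction on $\deg Y$. For $Y\ne0$, change the sign of $X$ if necessary so that $X$ and $tY$ have the same leading term. The pair
$$X_1=tX-(t^2-1)Y,\qquad Y_1=tY-X$$
solves the same equation, and $Y_1(tY+X)=Y^2-1$. Hence $Y_1=0$ or $\deg Y_1\le\deg Y-\deg t$. Since $X(\zeta)=\pm1$, the number $Y(\zeta)=Y_1(\zeta)+X(\zeta)$ is an integer. ∎

We can now prove the main result.

**Theorem 15:** The set of rules valid for FIR networks is $\Pi^0_1$-complete. In particular, it is neither decidable nor recursively enumerable.

*Proof:* By Matiyasevich's theorem [19], the set of integer polynomials with no integer zero is $\Pi^0_1$-complete. Given $F\in\mathbb Z[c_1,\dots,c_m]$, apply Proposition 13 with $d=1$, $Q=1$ and the equations $F(c_1,\dots,c_m)=0$ and
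$$(1+c_j^2)c_j'=1,\qquad X_j^2-(t^2-1)Y_j^2=1,\qquad Y_j=c_j+(t-1)W_j\qquad(1\le j\le m).$$

Suppose that an FIR network, with any acyclic graph, violates the resulting rule. By Lemma 3 and part (a), the equations have a solution in $\mathbb R[u]$ with $t$ nonconstant. Each $1+c_j^2$ is invertible in $\mathbb R[u]$, so $c_j$ is constant. Evaluating at a root $\zeta$ of $t-1$ gives $c_j=Y_j(\zeta)$, which is an integer by Lemma 14. Thus $F$ has an integer zero.

Conversely, let $(c_1,\dots,c_m)$ be an integer zero. Put $t=u$, and define $X_j,Y_j\in\mathbb R[u]$ by
$$X_j+Y_j\sqrt{u^2-1}=\big(u+\sqrt{u^2-1}\big)^{c_j}.$$
The binomial expansion shows that $Y_j=c_j$ at $u=1$, so the polynomial $W_j$ exists. By part (b), an FIR network violates the rule.

The rule is therefore valid exactly when $F$ has no integer zero.

For the upper bound, fix a graph and a bound on the lag. The statement $(ij|K)$ says that the Laurent polynomial $\det\Phi_{iK,jK}$ vanishes. The existence of a violation is thus a first-order sentence about finitely many real coefficients, and it is decidable by Tarski's theorem [9]. Running through all graphs and lags enumerates the invalid rules. ∎

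The theorem also holds if all links are required to be strictly causal. Delaying the sinks in (3) achieves this and changes no separation.

**Corollary 16:** No algorithm decides whether a given finite semi-graphoid is the Wiener separation of an FIR network. Let $L(n)$ be the least lag that suffices to generate all such separations on $n$ nodes. Then $L$ is not bounded by any computable function.

*Proof:* There are finitely many semi-graphoids on $n$ nodes, so such an algorithm would decide the validity of rules. A computable bound on $L$ would do the same by Tarski's theorem. ∎

The separations of FIR networks can be enumerated, by running through graphs and lags as above. By Corollary 16, the remaining semi-graphoids cannot. Hence no recursively enumerable list of decidable axioms, disjunctive or not, extends Theorem 8 to FIR networks of every size.

### B. General rational spectra

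The FIR assumption can be replaced by a bound on the degree of a single coherence.

**Theorem 17:** Fix $d\ge1$, and consider all regular vectors in which the coherence of $x_1,x_2$ has degree at most $d$. The rules valid for this class are not recursively enumerable.

*Proof:* Denef [13] proved that no algorithm decides whether a polynomial $F\in\mathbb Z[t][c_1,\dots,c_m]$ has a zero in the field $\mathbb R(t)$. Given $F$, apply Proposition 13 with this $d$, with $Q=y_0$, and with
$$P_1=y_0^{\deg F}F(t,y_1/y_0,\dots,y_m/y_0).$$
If $F$ has a zero, rename $t$ as $u$ and clear denominators. Part (b) gives a violation in the class.

Conversely, a violation in the class gives a solution in $\mathbb R(u)$ with $0<d\deg t\le d$. Then $\deg t=1$, so $\mathbb R(u)=\mathbb R(t)$ and $F$ has a zero in $\mathbb R(t)$.

Validity is therefore undecidable. The invalid rules can be enumerated by applying Tarski's theorem to spectra of increasing degree. Hence the valid ones cannot. ∎

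The semi-graphoid axioms are stated for sets of processes. For implications of that kind no bound on the degree is needed. The reason is different, and it is already present in static networks.

**Theorem 18:** The schemes valid for all regular vectors are not recursively enumerable.

*Proof:* Slofstra [15], in the operator formulation of [16], proved that the following problem is undecidable. Given finite sets $V_1,\dots,V_k$ and signs $\varepsilon_1,\dots,\varepsilon_k$, do there exist Hermitian matrices $J_v$ of a common positive finite size, with $J_v^2=I$, such that for each $r$ the $J_v$ with $v\in V_r$ commute and have product $\varepsilon_rI$?

Besides $o$, take a sink $(r,s)$ for each $r$ and each map $s:V_r\to\{\pm1\}$ with product $\varepsilon_r$. Let $U_r$ be the set of sinks with first coordinate $r$. Two sinks *conflict* if their maps disagree at a common argument. The scheme has the conclusion $(ab|o)$. Its premises are (2), the statements $(ab|oU_r)$ for all $r$, and the statements $(ij|a)$, $(ij|b)$ for all conflicting $i,j$.

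Suppose that the scheme is violated, and evaluate $\Phi$ at a frequency where $\Phi_{ab|o}\ne0$. After an invertible change of coordinates in each set, (3) and (4) hold with complex matrices $\alpha_i,\beta_i$. The off-diagonal block of $(I+M_U)^{-1}$ vanishes exactly when $C_U=0$. Therefore
$$T:=-C_o\ne0,\qquad T=\sum_{i\in U_r}C_i\quad\text{for every } r.$$
For conflicting $i,j$ the premises give $\beta_i\beta_j^*=0$ and $\alpha_i\alpha_j^*=0$, so $C_iC_j^*=0$ and $C_i^*C_j=0$.

Distinct elements of $U_r$ conflict. Hence $TT^*=\sum_{i\in U_r}C_iC_i^*$, and the range of $T$ is the orthogonal sum of the ranges of the $C_i$, $i\in U_r$. On the range of $T$, let $\Pi_i$ be the orthogonal projection onto the range of $C_i$, and put
$$J_{r,v}:=\sum_s s(v)\Pi_{(r,s)}\qquad(v\in V_r).$$
For fixed $r$ these are commuting Hermitian involutions with product $\varepsilon_rI$. Conflicting projections have product zero, so
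$$J_{r,v}J_{r',v}=\sum_{s,s'}\Pi_{(r,s)}\Pi_{(r',s')}=I.$$
Thus $J_{r,v}$ does not depend on $r$, and the required matrices exist.

Conversely, suppose that they exist. By doubling their size we may take them real symmetric. Let $\Pi_{(r,s)}$ project onto the joint eigenspace on which $J_v=s(v)$ for all $v\in V_r$. Then the static network (3) with $h_i=(\Pi_i,\Pi_i)$ and $h_o=(I,-I)$ violates the scheme.

Validity is therefore undecidable. The invalid schemes can be enumerated by running through the sizes of the sets and the degrees of the spectra, so the valid ones cannot. ∎

## VII. ILLUSTRATION: RULES THAT DETECT DYNAMICS

Proposition 13 also shows that the rules of regular vectors differ from those of two neighboring classes.

*A static rule that fails for dynamic networks.* Take no equations and $Q=1$. By part (a), every violating vector has a nonconstant coherence. The rule is therefore valid for all constant positive definite spectra, that is, for conditional independence of regular Gaussian variables. By part (b), an FIR network violates it. Theorem 8 shows that no such rule exists on four nodes.

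*A rule that holds because spectra are rational.* Take the equation $y^2=t^3+9$ and $Q=1$. This curve has genus one, so it has no solution in $\mathbb R(u)$ with $t$ nonconstant. By part (a), the rule is valid for all regular vectors.

On the other hand, $t=u$ and $y=\sqrt{u^3+9}$ are analytic near the unit circle. The construction in part (b) works with $\mathcal L$ replaced by the ring of functions that are analytic near the circle and have real Laurent coefficients. Indeed, it uses only ring operations, the involution $*$ and spectral factorization. The factors exist because a nonzero element of this ring that is nonnegative on the circle is a nonnegative polynomial in $u$ times a strictly positive analytic function.

The rule is therefore violated by stationary processes with an analytic positive definite spectrum, with Wiener estimates taken in closed spans. Unlike the semi-graphoid axioms, it does not follow from the geometry of orthogonal projections alone.

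## VIII. CONCLUSIONS

We have studied how far the semi-graphoid theorem for Wiener separation can be strengthened. For four regular processes the axioms can be completed, and dynamics produce no new relations. For fully observed acyclic networks with FIR links and white noises, no effective completion exists. For general regular vectors the same is true when one coherence has degree at most a fixed $d\ge1$, or when the axioms refer to sets of processes. The decidability of rules about individual processes with unrestricted rational spectra is left open.

## REFERENCES

[1] D. Materassi, "Reconstruction of directed acyclic networks of dynamical systems," *Proc. American Control Conference*, 2013.

[2] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[3] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[4] D. Materassi and M. V. Salapaka, "Signal selection for estimation and identification in networks of dynamic systems: a graphical model approach," arXiv:1905.12132.

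[5] N.-D. Reiter, J. Wahl, A. Gerhardus, and J. Runge, "Causal inference on process graphs, part II: causal structure and effect identification," arXiv:2406.17422.

[6] R. Lněnička and F. Matúš, "On Gaussian conditional independence structures," *Kybernetika*, vol. 43, pp. 327–342, 2007.

[7] M. Drton and H. Xiao, "Smoothness of Gaussian conditional independence models," arXiv:0910.5447.

[8] S. Sullivant, "Gaussian conditional independence relations have no finite complete characterization," *J. Pure Appl. Algebra*, vol. 213, 2009.

[9] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[10] T. Boege, "Incidence geometry in the projective plane via almost-principal minors of symmetric matrices," arXiv:2103.02589.

[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

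[12] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[13] J. Denef, "The Diophantine problem for polynomial rings and fields of rational functions," *Trans. Amer. Math. Soc.*, vol. 242, pp. 391–399, 1978.

[14] T. Pheidas and K. Zahidi, "Undecidable existential theories of polynomial rings and function fields," *Comm. Algebra*, vol. 27, 1999.

[15] W. Slofstra, "The set of quantum correlations is not closed," *Forum Math. Pi*, vol. 7, 2019.

[16] R. Cleve and R. Mittal, "Characterization of binary constraint system games," *Proc. ICALP*, 2014.

[17] T. Fritz, "Quantum logic is undecidable," *Arch. Math. Logic*, vol. 60, 2021.

[18] M. Studený, "Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[19] Yu. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.
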